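# The optimal precision of comparative e-backtests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The comparative e-backtest of Jiao, Wang and Zhao ranks two risk models through a likelihood confidence region of level $1-\alpha$. The region depends on a betting parameter and an auxiliary density, both predictable and common to all candidate parameters. We determine how much precision can be gained by choosing them, for iid losses from a smooth $d$-parameter family. Suppose the radius, in the Fisher metric, must stay below $\varphi_t/\sqrt t$ over a monitoring window, with $\varphi_t$ large and slowly increasing. The best probability of success, averaged over any density for the true parameter, is asymptotically
$$
\mathbb P\left(\int_0^\tau e^{B_s-s/2}\,\mathrm ds<\frac{2}{\log(1/\alpha)}\right),\qquad \tau=\sum_t\frac{d}{t\varphi_t^4},
$$
where $B$ is a Brownian motion. An explicit rule approaches this value by betting in proportion to the logarithmic distance of the e-process from its threshold. In particular, the critical radius of the construction is $(\log t)^{1/4}/\sqrt t$. The smaller iterated-logarithm radius is recovered if the bet may depend on the candidate parameter.

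## 1 Introduction

A comparative backtest asks whether a bank's internal risk forecasts score better than the regulator's standard forecasts (Fissler et al., 2016; Nolde and Ziegel, 2017). Jiao, Wang and Zhao (2025), hereafter JWZ, give a version that is valid under continuous monitoring and allows unbounded score differences. For losses $L_t$ with density $p_\theta$, they use
$$
E_t(\theta)=\prod_{u=1}^t\left(1-\lambda_u+\lambda_u\frac{q_u(L_u)}{p_\theta(L_u)}\right),\qquad \mathcal C_t=\{\theta\in\Theta:E_t(\theta)<1/\alpha\},\tag{1}
$$
with predictable betting parameters $\lambda_u\in[0,1]$ and auxiliary densities $q_u$. A red or green report is issued when all parameters in the region rank the two models in the same way. The size of the region therefore decides which comparisons can be resolved.

JWZ prove consistency for a constant betting parameter, use $\lambda_t=1/2$ in their applications, and leave the optimization of betting strategies to future work. Two questions arise:

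1. How small can the regions (1) be kept over time, when $\lambda_t$ and $q_t$ are arbitrary?
2. Which betting rule keeps them that small?

We answer both asymptotically, for smooth iid models and slowly increasing boundaries. There are three contributions.

1. We bound the probability that any strategy meets a precision target, on average over the true parameter (Theorem 1). The bound depends on the target through one number. It covers data-dependent bets and auxiliary densities outside the model.
2. We give a betting rule that approaches the bound at every interior parameter (Theorem 2). This identifies the optimal probability for the region and, when the expected score difference has a nonzero limiting gradient, for the backtest itself (Corollary 1).
3. We deduce a series test with critical radius $(\log t)^{1/4}/\sqrt t$ (Corollary 2). The obstruction disappears when the bet may depend on $\theta$ (Proposition 1).

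Appendix A contains the assumption and two lemmas, Appendix B two examples, and Appendix C the proofs.

### 1.1 Literature review

With $\lambda_t=1$, (1) is the running likelihood ratio of Robbins and Siegmund (1972) and Wasserman et al. (2020). Emmenegger et al. (2023) and Clerico et al. (2025) bound such regions through the log-loss regret of the predictor, which leads to a factor $\sqrt{\log t}$ in the radius. Rissanen (1984) showed that regret $(d/2)\log t$ is unavoidable at almost every parameter. Our Lemma 2 is a pathwise relative of his bound, with data-dependent weights.

For unrestricted confidence sequences, the optimal order is $\sqrt{\log\log t/t}$ (Farrell, 1964; Howard et al., 2021; Duchi and Haque, 2024). We know of no stronger earlier lower bound for (1). The order found here lies strictly between this one and that of the regret bounds.

Decreasing bets are used for bounded means by Waudby-Smith and Ramdas (2024). Wang et al. (2026) show that the sum of squared bets governs the loss of capital under the null. Mixtures of fitted and null densities also determine the exponential rates of Pull and Ramdas (2026). Bets that respond to the distance from the threshold appear in Voráček and Orabona (2025), and control formulations in Taga et al. (2026) and Clerico et al. (2026). Those works choose a bet for each null hypothesis separately. In (1), one bet must serve all parameters at all reporting dates.

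The Brownian functional in our answer is classical (Dufresne, 1990; Yor, 1992).

## 2 Preliminaries

### 2.1 Comparative e-backtests

Fix $\alpha\in(0,1)$. Under $\mathbb P_\theta$, the losses are iid with density $p_\theta$, where $\theta\in\Theta\subset\mathbb R^d$. Assumption 1 in Appendix A lists the smoothness conditions. It covers normal and Student families with unknown location, scale and degrees of freedom, on compact convex parameter sets.

A *strategy* is a predictable sequence $(\lambda_t,q_t)$ in (1). Every strategy satisfies $\mathbb P_{\theta_0}(\theta_0\in\mathcal C_t\text{ for all }t)\ge1-\alpha$, by Ville's inequality.

For a scoring function $S$ and predictable forecasts $R_t,R_t^*$, put
$$
\Delta_t(\theta)=\frac1t\sum_{u=1}^t\int\{S(x,R_u)-S(x,R_u^*)\}\,p_\theta(x)\,\mathrm dx .
$$
Let $\underline\Delta_t$ and $\overline\Delta_t$ be its infimum and supremum over $\mathcal C_{t-1}$, set to $-\infty$ and $\infty$ if the region is empty. The overall test of JWZ reports red if $\underline\Delta_t>0$ and green if $\overline\Delta_t<0$. We call $\Delta_t(\theta_0)-\underline\Delta_t$ and $\overline\Delta_t-\Delta_t(\theta_0)$ the *margins*. An inferior internal model is reported red exactly when its score gap exceeds the first margin.

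Let $J(\theta)$ be the Fisher information and $\|v\|^2=v^\top J(\theta_0)v$. The inner and outer radii are
$$
r_t^-=\inf_{\theta\in\Theta\setminus\mathcal C_t}\|\theta-\theta_0\|,\qquad r_t^+=\sup_{\theta\in\mathcal C_t}\|\theta-\theta_0\|,
$$
where we set $r_t^+=\infty$ if $\theta_0\notin\mathcal C_t$.

### 2.2 Precision targets

A *target* consists of a window of dates $m\le t\le N$, with $N\le\infty$, and positive numbers $\varphi_t$ such that $\varphi_t$ is nondecreasing and $t^{-1/8}\varphi_t$ is nonincreasing. It asks for a radius of at most $\rho_t=\varphi_t/\sqrt t$ throughout the window.

All limits are taken along a sequence of targets, whose index we suppress. The sequence is *regular with cost* $\tau\in[0,\infty)$ if
$$
\varphi_m\to\infty,\qquad \varphi_m=O(m^{1/8}),\qquad \sum_{t=m}^N\frac d{t\varphi_t^4}\to\tau .
$$
For a standard Brownian motion $B$, define
$$
F_\alpha(\tau)=\mathbb P\left(\int_0^\tau e^{B_s-s/2}\,\mathrm ds<\frac2{\log(1/\alpha)}\right).
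$$
This function decreases continuously from $1$ to $\alpha$ (Lemma 1).

## 3 Optimal comparative e-backtests

### 3.1 A bound for all strategies

In the first result, the strategy may be designed for the target. It only has to exclude one point within distance $\rho_t$ of the truth at each date.

**Theorem 1.** *Suppose Assumption 1 holds and the targets are regular with cost $\tau$. For every sequence of strategies and every probability density $\pi$ on $\Theta$,*
$$
\limsup\int\mathbb P_{\theta_0}\big(r_t^-\le\rho_t\text{ for all }m\le t\le N\big)\,\pi(\theta_0)\,\mathrm d\theta_0\le F_\alpha(\tau).
$$

Averaging over $\theta_0$ is necessary, since a strategy can be tailored to one parameter (Example 1). The bound also applies to sections of the region in AR–GARCH models with Student innovations (Example 2).

### 3.2 Choosing the betting parameter and auxiliary density

Let $\widehat\theta_t$ be a measurable maximum likelihood estimator, and put
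$$
\widehat D_t=\log(1/\alpha)-\log E_t(\widehat\theta_t).
$$
Fix $\varepsilon\in(0,1)$. Set $m'=\lceil\varepsilon m/4\rceil$, $\chi(x)=\min(x_+,1/\varepsilon)$, and $\varphi_t=\varphi_m$ for $t<m$. Our rule is
$$
q_t=p_{\widehat\theta_{t-1}},\qquad \lambda_t=\min\left\{1,\frac{(1+\varepsilon)\,\chi(\widehat D_{t-1})}{\varphi_t^2}\right\}\mathbf 1_{\{m'<t\le N\}}.\tag{2}
$$
It is predictable, so the finite-sample error and false discovery rate guarantees of JWZ apply to it.

**Theorem 2.** *Suppose Assumption 1 holds and the targets are regular with cost $\tau$. There are numbers $F_{\alpha,\varepsilon}(\tau)$, increasing to $F_\alpha(\tau)$ as $\varepsilon\downarrow0$, such that rule (2) satisfies*
$$
\liminf\mathbb P_{\theta_0}\big(r_t^+\le\rho_t\text{ for all }m\le t\le N\big)\ge F_{\alpha,\varepsilon}(\tau)
$$
*at every interior point $\theta_0$ of $\Theta$.*

Informally, small bets have a linear benefit and a quadratic cost. They give
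$$
\log E_t(\theta)-\log E_t(\theta_0)\approx\|\theta-\theta_0\|^2\sum_{u\le t}\lambda_u,
$$
while $\log E_t(\theta_0)$ moves like a Brownian motion with drift $-1/2$, run for time $d\sum_{u\le t}\lambda_u^2/u$. Rule (2) bets just enough to meet the target. A loss of capital forces larger bets, which speed up further losses. The number $F_\alpha(\tau)$ is the probability that this feedback has not exploded by the end of the window.

The two theorems determine the best margins of the backtest.

**Corollary 1.** *Under the conditions of Theorem 1, suppose that for $\pi$-almost every $\theta_0$ there is a vector $g\ne0$ with the following property. Almost surely, the functions $\Delta_t$ are continuously differentiable and $\nabla\Delta_t(\theta_t)\to g$ for every sequence $\theta_t\to\theta_0$. Put $\sigma^2=g^\top J(\theta_0)^{-1}g$. Then*
$$
\sup_{\text{strategies}}\int\mathbb P_{\theta_0}\big(\text{both margins are at most }\sigma\rho_t\text{ for all }m\le t\le N\big)\,\pi(\theta_0)\,\mathrm d\theta_0\to F_\alpha(\tau).
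$$
*The limit is the same if only the smaller margin has to satisfy the bound.*

The condition holds, for example, for normal losses with unknown mean and variance and two distinct constant VaR forecasts under the piecewise linear score.

For a constant $\varphi$, with $\log(N/m)\to\infty$ and $\log(N/m)=O(\sqrt m)$, the corollary says that the margin
$$
\frac{\sigma}{\sqrt t}\left(\frac{d\log(N/m)}{\tau}\right)^{1/4}
$$
can be maintained with optimal limiting probability $F_\alpha(\tau)$. For small $\alpha$, this probability falls from nearly one to nearly zero around $\tau=2/\log(1/\alpha)$.

### 3.3 Monitoring without a final date

**Corollary 2.** *Suppose Assumption 1 holds. Let $\varphi_t\to\infty$, with $\varphi_t$ eventually nondecreasing and $t^{-1/8}\varphi_t$ eventually nonincreasing.*

*(i) If $\sum_t1/(t\varphi_t^4)=\infty$, then every strategy satisfies $\mathbb P_{\theta_0}\big(r_t^-=O(\varphi_t/\sqrt t)\big)\le\alpha$ for Lebesgue-almost every $\theta_0$.*

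*(ii) If $\sum_t1/(t\varphi_t^4)<\infty$, then there are strategies, indexed by $m$, such that $\mathbb P_{\theta_0}(r_t^+\le\varphi_t/\sqrt t\text{ for all }t\ge m)\to1$ as $m\to\infty$, for every interior $\theta_0$.*

Thus $\varphi_t=(\log t)^\gamma$ is attainable in the sense of (ii) exactly when $\gamma>1/4$.

This is a limit of construction (1), caused by the common bet. To see this, consider the following mixture over starting dates, in the manner of Shiryaev (1963) and of stitching (Howard et al., 2021):
$$
E_t^*(\theta)=\sum_{k\ge1}\frac1{k(k+1)}\prod_{2^k<u\le t}\frac{p_{\widehat\theta_{u-1}}(L_u)}{p_\theta(L_u)}.
$$
It has the form (1), except that $\lambda_t$ depends on $\theta$. The bet is the share of $E^*_{t-1}(\theta)$ contributed by the terms with $2^k<t$.

**Proposition 1.** *Under Assumption 1, at every interior $\theta_0$, the set $\{\theta:E_t^*(\theta)<1/\alpha\}$ lies within distance $O(\sqrt{\log\log t/t})$ of $\theta_0$ almost surely.*

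## 4 Conclusion

For smooth iid models and regular targets, the betting problem of JWZ has an exact asymptotic solution. Their maximum likelihood density is already an optimal auxiliary density. An optimal bet is small and proportional to the logarithmic distance from the threshold.

The results do not quantify gains at regulatory sample sizes, and they concern the regions (1) rather than their running intersections. For time series we have only the lower bound in Example 2. The optimal rule when the conditional Fisher information is random remains to be found.

## Appendix A. Additional technical details

### A.1 Assumption and notation

**Assumption 1.** The set $\Theta$ is compact and convex with nonempty interior. The densities $p_\theta$ are strictly positive and define distinct laws, and $J(\theta)$ is positive definite. The function $\log p_\theta(x)$ is three times continuously differentiable in $\theta$. Its derivatives of orders one to three are bounded in norm on $\Theta$ by a function $G(x)\ge1$ with $\sup_\theta\mathbb E_\theta G(L_1)^k<\infty$ for every $k$. The filtration $(\mathcal F_t)$ is generated by the iid losses and an independent random seed whose law does not depend on $\theta$.

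Write $\ell_u(\theta)=\log p_\theta(L_u)$ and $G_u=G(L_u)$. The assumption permits differentiation under the integral and gives a uniform strong law for $\nabla^2\ell_u$. At an interior $\theta_0$ it also gives, for some $k_0>0$, the standard facts
$$
\mathrm{KL}(p_{\theta_0}\Vert p_\theta)\ge k_0\|\theta-\theta_0\|^2,\qquad \widehat\theta_t-\theta_0=\{J(\theta_0)^{-1}+o(1)\}\frac{Z_t}t\quad\text{a.s.},\tag{3}
$$
where $Z_t=\sum_{u\le t}\nabla\ell_u(\theta_0)$. Put
$$
f_t=\log E_t,\qquad D_t=\log(1/\alpha)-f_t(\theta_0),\qquad\Lambda_t=\sum_{u\le t}\lambda_u,\qquad\kappa_t=\varphi_t^{-2}.
$$
Then $\rho_t=(t\kappa_t)^{-1/2}=O(t^{-3/8})$ on the window. Define
$$
w_u(\theta)=\frac{\lambda_uq_u(L_u)}{(1-\lambda_u)p_\theta(L_u)+\lambda_uq_u(L_u)},\qquad K_u=\nabla\ell_u\nabla\ell_u^\top-\nabla^2\ell_u .
$$
We have $\mathbb E_{\theta_0}K_u(\theta_0)=2J(\theta_0)$, $\nabla w_u=-w_u(1-w_u)\nabla\ell_u$, and
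$$
\nabla f_t=-\sum_{u\le t}w_u\nabla\ell_u,\qquad\nabla^2f_t=\sum_{u\le t}\big(w_uK_u-w_u^2\nabla\ell_u\nabla\ell_u^\top\big).\tag{4}
$$
The letters $c,C$ denote positive constants that do not depend on the date or on the index of the target. Terms $O_P$ and $o_P$ are uniform over the dates considered.

### A.2 The limiting diffusion

Let $H(r)=\log(1/\alpha)+r/2-B_r$. Set $\zeta=\int_0^\infty H(r)^{-2}\,\mathrm dr$ if $H$ has no zero, and $\zeta=\infty$ otherwise.

**Lemma 1.** *The variable $\zeta$ has the law of the explosion time of the positive diffusion*
$$
\mathrm dX_s=\tfrac12X_s^2\,\mathrm ds-X_s\,\mathrm dW_s,\qquad X_0=\log(1/\alpha),\tag{5}
$$
*where $W$ is a Brownian motion. Moreover, $\mathbb P(\zeta>\tau)=F_\alpha(\tau)$. This function is continuous in $(\alpha,\tau)$ and tends to $\alpha$ as $\tau\to\infty$.*

### A.3 A Brownian clock for the e-process

Fix $\theta_0$ and a strategy with $q_t>0$. We use Skorokhod's embedding. Given the past, $Y_u=E_u(\theta_0)/E_{u-1}(\theta_0)$ has a law on $(0,\infty)$ with mean one. This law is a mixture of mean-one laws supported on at most two points. Draw such a pair of points and run
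$$
M_s=\exp(B_{T_{u-1}+s}-B_{T_{u-1}}-s/2)
$$
until it hits one of them, at time $s=T_u-T_{u-1}$. Then draw $L_u$ from its conditional law given that $Y_u$ equals the point hit. Starting from $T_0=0$, this produces losses with law $\mathbb P_{\theta_0}$ such that
$$
D_t=H(T_t).\tag{6}
$$

The next lemma bounds the speed of this clock from below, whatever the auxiliary densities. Put
$$
h=\kappa_m^{1/30},\qquad\eta=h^7,\qquad u_0=\lceil m^{1/4}\rceil,\qquad a_u=(\lambda_u\wedge\eta)^2\mathbf 1_{\{u\ge u_0\}},\qquad A_t=\sum_{u\le t}\frac{a_u}u .
$$

**Lemma 2.** *Suppose Assumption 1 holds. Take a regular sequence of targets, any strategies with $q_t>0$, and $\varepsilon>0$. The $\mathbb P_{\theta_0}$-probability of the event*
$$
d\,(A_t-A_s)\le(1+\varepsilon)(T_t-T_s)+4dh(1+A_t)\quad\text{for all }0\le s<t\tag{7}
$$
*tends to one in Lebesgue measure as a function of $\theta_0$.*

## Appendix B. Additional examples

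**Example 1** (A strategy tailored to one parameter). Take $\lambda_t=1$ and $q_t=p_{\theta_*}$, and suppose $\theta_0=\theta_*$ is interior. By (3) and the uniform strong law,
$$
f_t(\theta)\ge(k_0-o(1))\,t\|\theta-\theta_0\|^2-C|Z_t|\,\|\theta-\theta_0\| .
$$
Estimate (15) below gives $Z_t/t=o_P(\rho_t)$, and $t\rho_t^2\to\infty$. Every regular sequence of targets is therefore met with probability tending to one at this parameter.

**Example 2** (AR–GARCH losses). Consider the AR–GARCH model of JWZ with standardized Student innovations, using its conditional densities in (1). Write $\theta=(\vartheta,\nu)$. The degrees of freedom $\nu$ range over a compact interval in $(2,\infty)$, and $\vartheta$ contains the other coefficients and a nonrandom initial state.

Fix the true $\vartheta$, which determines the conditional means $\mu_t$ and scales $\sigma_t$. The residuals $(L_t-\mu_t)/\sigma_t$ are iid and generate the same filtration as the losses. Their family satisfies Assumption 1 with $d=1$. Moreover, $\nu\mapsto E_t(\vartheta,\nu)$ is the process (1) for this family, with auxiliary density $z\mapsto\sigma_tq_t(\mu_t+\sigma_tz)$. Hence Theorem 1 and Corollary 2(i) apply to the section $\{\nu:(\vartheta,\nu)\in\mathcal C_t\}$.

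## Appendix C. Proofs for all results

### Proof of Lemma 1

Up to the first zero of $H$, use $s=\int_0^rH^{-2}$ as a new time variable and set $X_s=H(r)$. Then $X$ solves (5). Itô's formula gives $\mathrm d(2/X)=(2/X-1)\,\mathrm ds+(2/X)\,\mathrm dW$, so
$$
\frac2{X_s}=e^{W_s+s/2}\left(\frac2{\log(1/\alpha)}-\int_0^se^{-W_r-r/2}\,\mathrm dr\right).
$$
In particular, $X$ cannot approach zero in finite time. If $H$ has a zero, the new clock therefore runs forever. Otherwise $H(r)/r\to1/2$, and $X$ explodes at the finite time $\zeta$. In both cases $\zeta$ is the first zero of the bracket, which gives $\mathbb P(\zeta>\tau)=F_\alpha(\tau)$.

For $\tau>0$, the integral defining $F_\alpha(\tau)$ has no atoms, because given the Brownian bridge it is strictly increasing in $B_\tau$. This gives continuity. Finally,
$$
\mathbb P(\zeta=\infty)=\mathbb P\Big(\sup_re^{B_r-r/2}\ge1/\alpha\Big)=\alpha.\qquad\square
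$$

### Proof of Lemma 2

It suffices to prove (7) with $(1+\varepsilon)^{11}$ in place of $1+\varepsilon$, for small $\varepsilon$, and for $\theta_0$ in some neighborhood of each interior point $\theta_*$. Choose coordinates with $J(\theta_*)=I$.

Truncate the score at $\theta_*$ at a high level and multiply it by a matrix close to $I$. This gives a bounded $\psi:\mathbb R\to\mathbb R^d$ such that $\theta\mapsto\mathbb E_\theta\psi$ has Jacobian $I$ at $\theta_*$ and $\mathrm{Cov}_{\theta_*}\psi\preceq(1+\varepsilon/2)I$. On a small closed ball $U$ around $\theta_*$, for all $\theta,\theta'\in U$,
$$
\mathrm{Cov}_\theta\psi\preceq(1+\varepsilon)I,\qquad|\theta-\theta'|\le(1+\varepsilon)|\mathbb E_\theta\psi-\mathbb E_{\theta'}\psi|,\qquad-\mathbb E_\theta\nabla^2\ell_1(\theta')\preceq(1+\varepsilon/2)I.
$$
Let $U'$ be the concentric ball of half the radius. Kirszbraun's extension theorem, followed by projection onto $U'$, gives a $(1+\varepsilon)$-Lipschitz map $\Phi:\mathbb R^d\to U'$ with $\Phi(\mathbb E_\theta\psi)=\theta$ on $U'$. Each auxiliary density thus defines a predictable estimator $\widetilde\theta_u=\Phi(\int\psi q_u)$.

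*Step 1: estimation error advances the clock.* Let $\theta_0\in U'$ and $\delta=h^3$. In step $u$ of the embedding, let $\xi_u$ be the minimum of $T_u-T_{u-1}$, $\delta$, and the exit time of $M$ from $(1-\delta,1+\delta)$. Write $\mathbb E'$ and $\mathbb P'$ for conditioning on the earlier steps, and put $e_u=\mathbb E'\xi_u$.

The Itô isometry gives $\mathbb E'(M_{\xi_u}-1)^2\le(1+\delta)^2e_u$. Optional stopping and Markov's inequality give
$$
\mathbb E'|Y_u-M_{\xi_u}|\le2(1+\delta)\,\mathbb P'(\xi_u<T_u-T_{u-1})\le Ce_u/\delta^2 .
$$
Since $\lambda_u(\int\psi q_u-\mathbb E_{\theta_0}\psi)=\mathbb E'[(Y_u-1)(\psi(L_u)-\mathbb E_{\theta_0}\psi)]$, Cauchy–Schwarz yields
$$
\sqrt{a_u}\,|\widetilde\theta_u-\theta_0|\le(1+\varepsilon)^{3/2}(1+\delta)\sqrt{e_u}+Ce_u/\delta^2 .
$$
If $e_u<a_u|\widetilde\theta_u-\theta_0|^2$, then $\sqrt{e_u}\le C\eta=o(\delta^2)$, so the last term is $o(\sqrt{e_u})$. In either case, once $h$ is small,
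$$
a_u|\widetilde\theta_u-\theta_0|^2\le(1+\varepsilon)^4e_u.\tag{8}
$$

*Step 2: a weighted lower bound for estimation error.* Let $\theta_0$ be uniform on $U$, and write $\overline{\mathbb E}$ for the joint expectation. Let $\Omega_t$ be the event that $-\sum_{u<t}\nabla^2\ell_u\preceq(1+\varepsilon)tI$ on $U$. By the uniform strong law, $\Omega=\bigcap_{t\ge u_0}\Omega_t$ has probability tending to one.

Let $b_t\in[0,1]$ be $\mathcal F_{t-1}$-measurable, and zero if $t<u_0$ or $\Omega_t$ fails. We claim that, for large $u_0$ and all $t$,
$$
\overline{\mathbb E}\exp\left\{\varepsilon\sum_{u\le t}b_u\left(\frac d{(1+4\varepsilon)u}-|\widetilde\theta_u-\theta_0|^2\right)\right\}\le1.\tag{9}
$$
Condition on $\mathcal F_{t-1}$ and use induction. It is enough to show that
$$
\int_Ue^{-\varepsilon b_t|\widetilde\theta_t-\theta|^2}\,\Pi_t(\mathrm d\theta)\le\exp\left\{-\frac{\varepsilon b_td}{(1+4\varepsilon)t}\right\},\tag{10}
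$$
where the probability measure $\Pi_t$ has density proportional to $\exp\sum_{u<t}\{\ell_u(\theta)-\varepsilon b_u|\widetilde\theta_u-\theta|^2\}$ on $U$.

Suppose $b_t>0$ and put $n_t=(1+3\varepsilon)t$. The log density of $\Pi_t$ has Hessian at least $-n_tI$. Its ratio to the $\mathrm N(\widetilde\theta_t,I/n_t)$ density is therefore convex on $U$. Spherical averages of a convex function are nondecreasing in the radius.

The ball around $\widetilde\theta_t$ with the radius of $U'$ lies in $U$. Conditionally on this ball, $|\theta-\widetilde\theta_t|$ is therefore stochastically larger under $\Pi_t$ than under the normal law. Removing the conditioning from $\Pi_t$ makes it larger still. Under the conditioned normal law, the second and fourth moments of this distance are $(d-o(1))/n_t$ and $O(n_t^{-2})$. Now $e^{-x}\le1-x+x^2/2$ proves (10).

*Step 3: blocks.* For $k\ge0$, let
$$
I_k=\{u:(1+h)^k\le1+A_u<(1+h)^{k+1}\},\qquad A(I_k)=\sum_{u\in I_k}a_u/u .
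$$
Membership of $I_k$ is predictable. Call the block complete if $1+A_t$ reaches $(1+h)^{k+1}$ at a finite date. The increments of $A$ are at most $\eta^2=o(h)$. Hence $A(I_k)\le2h(1+h)^k$ for every block, and $A(I_k)\ge h(1+h)^k/2$ for a complete block.

Apply (9) with $b_u=\eta^{-2}a_u\mathbf 1_{\{u\in I_k\}}\mathbf 1_{\Omega_u}$, followed by Fatou's lemma and Markov's inequality. On $\Omega$, outside an event of probability $\exp\{-ch(1+h)^k/\eta^2\}$, a complete block satisfies
$$
d\,A(I_k)\le(1+5\varepsilon)\sum_{u\in I_k}a_u|\widetilde\theta_u-\theta_0|^2 .
$$
For $\theta_0\in U'$, (8) then gives $\sum_{I_k}e_u\ge ch(1+h)^k$.

Since $0\le\xi_u\le\delta$, we have $\mathbb E'\exp\{\varepsilon\delta^{-1}(e_u/(1+\varepsilon)-\xi_u)\}\le1$. Thus $\sum_{I_k}e_u\le(1+2\varepsilon)\sum_{I_k}\xi_u$ outside a further event of probability $\exp\{-ch(1+h)^k/\delta\}$. The exceptional probabilities sum to at most
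$$
2\sum_{k\ge0}\exp\{-c(1+kh)/h^2\}\to0 .
$$
So, with conditional probability tending to one given $\theta_0\in U'$, every complete block satisfies
$$
d\,A(I_k)\le(1+\varepsilon)^{11}\sum_{u\in I_k}(T_u-T_{u-1}).
$$
An interval $(s,t]$ consists of complete blocks and parts of at most two others. Each of those two has mass at most $2h(1+A_t)$. This proves the lemma. $\square$

### Proof of Theorem 1

We may assume $q_t>0$. Indeed, mixing $q_t$ with a positive density, with weight $\varepsilon2^{-t}$, leaves every $E_t(\theta)$ at least $1-\varepsilon$ times its original value. We can apply the result at level $\alpha/(1-\varepsilon)$ and then let $\varepsilon\downarrow0$.

Fix $\varepsilon>0$ and an interior $\theta_0$, and choose coordinates with $J(\theta_0)=I$. Work on the event that $H$ has no zero, (7) holds, and $r_t^-\le\rho_t$ throughout the window. We show that on this event
$$
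d\sum_{t=m}^N\frac{\kappa_t^2}t\le(1+\varepsilon)\zeta+o_P(1).\tag{11}
$$

*Step 1: rough bounds.* When $H$ has no zero, $\inf_rH(r)/(1+r)>0$ almost surely. The law of $H$ does not depend on the strategy. Hence (6), and (7) with $s=0$, give
$$
1+A_t\le C(1+T_t)=O_P(D_t).
$$

Put $\beta_u=w_u(\theta_0)-\lambda_u=(1-\lambda_u)(1-1/Y_u)$ and $Q_t=\sum_{u\le t}\beta_u^2$. Since $Y_u\ge1-\lambda_u$, we have $|\beta_u|\le2|Y_u-1|/(Y_u+1)$. Therefore
$$
\log\frac{1+Y_u}2-\frac12\log Y_u=-\frac12\log\left\{1-\Big(\frac{Y_u-1}{Y_u+1}\Big)^2\right\}\ge\frac{\beta_u^2}8 .
$$
The product of the factors $(1+Y_u)/2$ is a nonnegative martingale. Ville's inequality gives $Q_t\le4D_t+O_P(1)$, so $1+Q_t=O_P(D_t)$.

We will also use, for $\gamma>1$,
$$
\sum_t\frac1{t^2}\sum_{u\le t}\frac{a_u}{(1+A_u)^\gamma}\le2\sum_u\frac{A_u-A_{u-1}}{(1+A_u)^\gamma}\le\frac2{\gamma-1}.\tag{12}
$$

*Step 2: the gradient.* We claim that
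$$
\sum_{t\ge m}\frac{|\nabla f_t(\theta_0)|^2}{t^2D_t^2}=O_P(\eta^{-2}).\tag{13}
$$
Split $w_u(\theta_0)=\lambda_u+\beta_u$ in (4). Since $A$ is predictable and nondecreasing,
$$
\mathbb E\frac{|\sum_{u\le t}\lambda_u\nabla\ell_u(\theta_0)|^2}{(1+A_t)^2}\le d\,\mathbb E\sum_{u\le t}\frac{\lambda_u^2}{(1+A_u)^2}\le du_0+\frac d{\eta^2}\,\mathbb E\sum_{u\le t}\frac{a_u}{(1+A_u)^2}.
$$
By (12), this part contributes $O_P(\eta^{-2})$ to (13). For the other part, Cauchy–Schwarz and the strong law give
$$
\Big|\sum_{u\le t}\beta_u\nabla\ell_u(\theta_0)\Big|^2\le\sum_{u\le t}\frac{G_u^2}{\sqrt u}\sum_{u\le t}\beta_u^2\sqrt u=O_P(\sqrt t)\sum_{u\le t}\beta_u^2\sqrt u .
$$
Since $\sum_{t\ge u}t^{-3/2}\le3/\sqrt u$, its contribution is $O_P(1)\sum_u\beta_u^2/(1+Q_u)^2=O_P(1)$.

*Step 3: the curvature.* The map $\theta\mapsto w_u(\theta)K_u(\theta)$ is Lipschitz with constant $CG_u^3$. The Hájek–Rényi inequality gives $\sum_{u\le t}\lambda_u(K_u(\theta_0)-2I)=O_P(t^{5/8})$. Cauchy–Schwarz gives $\sum_{u\le t}\beta_uK_u(\theta_0)=O_P(\sqrt{tQ_t})$. By (4), uniformly over $|\theta-\theta_0|\le\rho_t$,
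$$
\nabla^2f_t(\theta)\preceq\{2\Lambda_t+O_P(t^{5/8})D_t\}I.
$$
Some point of this ball has $f_t(\theta)\ge\log(1/\alpha)$. Since $t^{5/8}\rho_t^2\to0$, Taylor's formula yields
$$
(1-o_P(1))D_t\le\rho_t^2\Lambda_t+\rho_t|\nabla f_t(\theta_0)|.\tag{14}
$$

Let $V_t=\sum_{u\le t}a_u$. Separating the dates with $\lambda_u>\eta$ gives
$$
\Lambda_t\le u_0+\sqrt{tV_t}+\min(t,V_t/\eta^2).
$$
Multiply (14) by $\kappa_t/D_t$, and use $u_0/t=o(\kappa_t)$ and $\kappa_t\le\kappa_m$. We obtain
$$
(1-o_P(1))\kappa_t\le\frac{\sqrt{V_t/t}}{D_t}+y_t+z_t,
$$
where
$$
y_t=\kappa_m\wedge\frac{1\wedge(V_t/(t\eta^2))}{D_t},\qquad z_t=\sqrt{\frac{\kappa_m}t}\,\frac{|\nabla f_t(\theta_0)|}{D_t}.
$$
We have $y_t^2\le\sqrt{\kappa_m}\,V_t/(t\eta^2D_t^{3/2})$. By (12) and (13),
$$
\sum_{t\ge m}\frac{y_t^2+z_t^2}t=O_P(\sqrt{\kappa_m}/\eta^2)=O_P(h).
$$
Let $\mu$ be the measure with mass $d\,V_t/(t(t+1))$ at $T_t$ for each $t\ge m$. By Minkowski's inequality and (6), it remains to prove $\int H^{-2}\,\mathrm d\mu\le(1+\varepsilon)\zeta+o_P(1)$.

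*Step 4: comparison with Lebesgue measure.* Summation by parts gives
$$
\sum_{v=s}^t\frac{V_v}{v(v+1)}\le\frac{V_s}s+A_t-A_s\le\eta^2+A_t-A_s .
$$
By (7), for all $0\le x\le y$,
$$
\mu([x,y])\le(1+\varepsilon)(y-x)+Ch(1+y).
$$
Fix $y\ge1$ and a finite partition of $[0,y]$. Then $\int_{[0,y]}H^{-2}\,\mathrm d\mu$ is at most $1+\varepsilon$ times the upper Riemann sum of $H^{-2}$, plus $o_P(1)$. Summing over the intervals $[2^jy,2^{j+1}y]$ bounds the rest of the integral by $O_P(1)/y$, uniformly in $y$. Refining the partition and then letting $y\to\infty$ proves (11).

If $H$ has a zero, then $\zeta=\infty$. The probability that (7) holds and the target is met therefore has upper limit at most
$$
\mathbb P\big((1+\varepsilon)\zeta\ge\tau\big)=F_\alpha\big(\tau/(1+\varepsilon)\big).
$$
Integrate against $\pi$, use the reverse Fatou lemma and Lemma 2, and let $\varepsilon\downarrow0$. $\square$

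### Proof of Theorem 2

Take $J(\theta_0)=I$ and consider the dates $m'\le t\le N$. Constants may depend on $\varepsilon$. We have $\lambda_t\le C\kappa_t$, so the cap at one in (2) is eventually inactive. Also $\kappa_t\le\kappa_u\le(t/u)^{1/4}\kappa_t$ for $u\le t$. In particular, $\Gamma_t=\Lambda_t/(t\kappa_t)$ is bounded.

*Step 1: fluctuations.* Let $g(L_1)$ be centered with all moments finite. We claim that
$$
\rho_t\sum_{u\le t}\lambda_ug(L_u)=o_P(1),\qquad\rho_t\kappa_t\sum_{u\le t}g(L_u)=o_P(1).\tag{15}
$$
Put $t_j=2^jm'$. Since $\sum_{u\le t}\kappa_u^2\le2t\kappa_t^2$, the Burkholder–Davis–Gundy and Minkowski inequalities bound the sixth moment of either maximum over $t_j\le t\le2t_j\wedge N$ by $C\kappa_{t_j}^3$. By monotonicity,
$$
\sum_{j:\,t_j\le N}\kappa_{t_j}^3\le\kappa_m\Big(\kappa_m^2+2\sum_{m'<t\le N}\kappa_t^2/t\Big)\to0 .
$$
This proves (15). With (3), it gives $\widehat\theta_t-\theta_0=o_P(\rho_t)$.

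*Step 2: the shape of the region.* With probability tending to one, $G_u\le u^{1/8}$ for all $u>m'$. Fix $K\ge1$ with $k_0K^2\ge1$. For $|\theta-\theta_0|\le K\rho_t$ and $m'<u\le t$,
$$
|\log\{q_u(L_u)/p_\theta(L_u)\}|\le G_u|\widehat\theta_{u-1}-\theta|=O_P(u^{-1/4}).
$$
Hence $w_u(\theta)=\lambda_u(1+o_P(1))$. At $\theta_0$, the same bound gives $|w_u(\theta_0)-\lambda_u|=o_P(1)\kappa_u\rho_uG_u$. Moreover,
$$
\sum_{m'<u\le t}\kappa_u\rho_uG_u^2\le\sqrt{\kappa_t}\,t^{1/8}\sum_{u\le t}u^{-5/8}G_u^2=O_P(1/\rho_t).
$$
By (4) and (15), we get $\rho_t\nabla f_t(\theta_0)=o_P(1)$, and $\rho_t^2\nabla^2f_t(\theta)=2\Gamma_tI+o_P(1)$ on this ball. Thus
$$
f_t(\theta_0+\rho_tv)-f_t(\theta_0)=\Gamma_t|v|^2+o_P(1)\quad\text{uniformly for }|v|\le K.\tag{16}
$$
In particular, $\widehat D_t=D_t+o_P(1)$.

For distant parameters, note that the logarithm of the $u$-th factor in (1) is convex in $\ell_u(\theta)$, with derivative $-w_u$. Therefore
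$$
f_t(\theta)-f_t(\theta_0)\ge\sum_{u\le t}w_u(\theta_0)\{\ell_u(\theta_0)-\ell_u(\theta)\}.
$$
By (15), a finite net and the bound on third derivatives,
$$
\sum_{u\le t}w_u(\theta_0)\nabla^2\ell_u(\theta)=\Lambda_t\,\mathbb E_{\theta_0}\nabla^2\ell_1(\theta)+o_P(t\kappa_t)
$$
uniformly on $\Theta$. Taylor's formula with integral remainder and (3) now give
$$
f_t(\theta_0+\rho_tv)-f_t(\theta_0)\ge(k_0\Gamma_t-o_P(1))|v|^2\quad\text{uniformly for }|v|\ge1.\tag{17}
$$

*Step 3: the diffusion limit.* Let $x_u=q_u(L_u)/p_{\theta_0}(L_u)-1$ if $G_u\le u^{1/8}$ and $|\widehat\theta_{u-1}-\theta_0|\le\rho_u$, and let $x_u=0$ otherwise. With probability tending to one, both conditions hold for all $m'<u\le N$. In proving weak convergence we may therefore take $D_u-D_{u-1}=-\log(1+\lambda_ux_u)$.

We have $|x_u|\le Cu^{-1/4}$ and
$$
|\mathbb E[x_u\mid\mathcal F_{u-1}]|\le\sup_\theta\mathbb P_\theta(G_1>u^{1/8})=O(u^{-2}).
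$$
When $|\widehat\theta_{u-1}-\theta_0|\le\rho_u$, Taylor's formula gives $\mathbb E[x_u^2\mid\mathcal F_{u-1}]=(1+o(1))|\widehat\theta_{u-1}-\theta_0|^2$. Define
$$
\omega_u=(1+\varepsilon)\kappa_u\big(x_u-\mathbb E[x_u\mid\mathcal F_{u-1}]\big),\qquad s_t=(1+\varepsilon)^2d\sum\kappa_u^2/u,
$$
where sums in this step run over $m'<u\le t$.

The process $|Z_u|^2-du$ is a martingale. So $\mathrm{Cov}(|Z_u|^2,|Z_v|^2)=\mathrm{Var}|Z_u|^2\le Cu^2$ for $u\le v$, and
$$
\mathrm{Var}\Big(\sum\kappa_u^2|Z_{u-1}|^2/u^2\Big)\le C\kappa_m^2\sum\kappa_u^2/u\to0 .
$$
By (3), the predictable variation of $\sum\omega_u$ is $s_t+o_P(1)$. This is uniform in $t$, because both processes are monotone and $s_t$ is bounded with vanishing increments.

Index the processes by the clock $s_t$ and hold them constant after its end. The jumps $\omega_u$ tend to zero uniformly. By the martingale functional central limit theorem, $(\sum\omega_u,\sum\omega_u^2)$ converges weakly to $(W_s,s)$, stopped at $s^*=(1+\varepsilon)^2\tau$.

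Expand the logarithm, and use Lenglart's inequality to replace $\widehat D$ by $D$. This gives
$$
D_t=\log(1/\alpha)-\sum\chi(D_{u-1})\,\omega_u+\frac12\sum\chi(D_{u-1})^2\omega_u^2+o_P(1).
$$
We use the following case of Theorem 5.4 of Kurtz and Protter (1991). Consider stochastic integral equations with fixed bounded Lipschitz coefficients and additive errors that vanish uniformly in probability. Suppose each integrator is either increasing or a martingale with uniformly bounded jumps, and that the integrators converge jointly to a continuous limit. Then the solutions converge weakly to the solution of the limiting equation.

Here the limit solves $\mathrm dX=\frac12\chi(X)^2\,\mathrm ds-\chi(X)\,\mathrm dW$, which agrees with (5) until it reaches $1/\varepsilon$. Define
$$
F_{\alpha,\varepsilon}(\tau)=\mathbb P(X_s<1/\varepsilon\text{ for all }s\le s^*).
$$
By Lemma 1, this increases to $F_\alpha(\tau)$ as $\varepsilon\downarrow0$.

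*Step 4: the target is met.* Let $t\ge m$ and $\varepsilon t/4+1<u\le t$. Then $u>m'$ and $s_t-s_{u-1}\le C\kappa_m^2\to0$. Since the limit in Step 3 is continuous, $\widehat D_{u-1}=D_t+o_P(1)$ uniformly in such $u$ and $t$.

Fix $\gamma>0$. On the event that $\gamma<D_t<1/\varepsilon$ at all dates, rule (2) gives
$$
\Gamma_t\ge(1+\varepsilon)(1-\varepsilon/4)D_t-o_P(1)\ge D_t+\varepsilon\gamma/2-o_P(1).
$$
Use (16) for $1\le|v|\le K$ and (17) for $|v|>K$. Outside an event of vanishing probability, every $\theta$ with $|\theta-\theta_0|\ge\rho_t$ has $f_t(\theta)-f_t(\theta_0)>D_t$ and is excluded. Since $D_t>0$, the point $\theta_0$ is retained. Apply the portmanteau theorem and let $\gamma\downarrow0$, recalling that $X$ stays positive. $\square$

### Proof of Corollary 1

Uniformly over the window and over $\|\theta-\theta_0\|\le2\rho_t$,
$$
\Delta_t(\theta)-\Delta_t(\theta_0)=g^\top(\theta-\theta_0)+o_P(\rho_t).
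$$
The extremes of $g^\top v$ over $\|v\|\le\rho$ are $\pm\sigma\rho$. Set $\varphi_{m-1}=\varphi_m$, so that $\rho_{t-1}/\rho_t\to1$ uniformly. For fixed $\varepsilon\in(0,1/2)$, the following hold throughout the window with probability tending to one:

- If the smaller margin is at most $\sigma\rho_t$, then $r_{t-1}^-\le(1+\varepsilon)\rho_{t-1}$.
- If $r_{t-1}^+\le(1-\varepsilon)\rho_{t-1}$, then both margins are at most $\sigma\rho_t$.

The targets $(1\pm\varepsilon)\varphi_t$ on $m-1\le t\le N-1$ are regular with costs $\tau/(1\pm\varepsilon)^4$. Apply Theorem 1 to the first, and Theorem 2 with Fatou's lemma to the second. Then let $\varepsilon\downarrow0$. $\square$

### Proof of Corollary 2

(i) Fix $K,\tau>0$. For each $m$, let $N$ be the first date at which $\sum_{t=m}^Nd/(tK^4\varphi_t^4)\ge\tau$. As $m\to\infty$, the targets $K\varphi_t$ are regular with cost $\tau$. Theorem 1 and Fatou's lemma give
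$$
\int\mathbb P_{\theta_0}\big(r_t^-\le K\varphi_t/\sqrt t\text{ for all large }t\big)\,\pi(\theta_0)\,\mathrm d\theta_0\le F_\alpha(\tau).
$$
Let $\tau\to\infty$ and then $K\to\infty$. The resulting bound $\alpha$ holds for every density $\pi$, and hence almost everywhere.

(ii) The targets with $N=\infty$ are regular with cost zero. Use Theorem 2 with $1/\varepsilon>\log(1/\alpha)$, for which $F_{\alpha,\varepsilon}(0)=1$. $\square$

### Proof of Proposition 1

Let $2^{k+1}\le t<2^{k+2}$, and let sums run over $2^k<u\le t$. All bounds below hold almost surely for large $k$. The law of the iterated logarithm, the uniform strong law and (3) give $|\widehat\theta_{u-1}-\theta_0|^2\le C2^{-k}\log k$ and, for all $\theta$,
$$
\sum\{\ell_u(\theta_0)-\ell_u(\theta)\}\ge c2^k|\theta-\theta_0|^2-C\log k .
$$
Put $x_u=(\widehat\theta_{u-1}-\theta_0)^\top\nabla\ell_u(\theta_0)$. Taylor's formula gives
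$$
\sum\{\ell_u(\widehat\theta_{u-1})-\ell_u(\theta_0)\}\ge\sum x_u-C\log k .
$$
Since $e^{-x-x^2}\le1-x+x^2$, the process $\exp\{-\sum(x_u+x_u^2+\mathbb E[x_u^2\mid\mathcal F_{u-1}])\}$ is a supermartingale. The sums of the two squared terms are $O(\log k)$. Ville's inequality at level $k^{-2}$ and the Borel–Cantelli lemma therefore give $\sum x_u\ge-C\log k$.

Keeping only the $k$-th term of $E_t^*$, we obtain $\log E_t^*(\theta)\ge c2^k|\theta-\theta_0|^2-C\log k$, which proves the claim. $\square$
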